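# Kernel canonical correlation analysis with arbitrary targets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Least squares algorithms for kernel canonical correlation analysis (CCA) take target vectors from the unregularized problem and fit each view to them. For Gaussian kernels and distinct data points, every centered orthonormal target is admissible. The targets can therefore be fixed in advance, and the two views trained separately. We ask what separate training can achieve.

For fixed marginals and an arbitrary prior on the joint law, we prove that the maximal correlation between the two views of a sample does not increase after the second observation. Consequently, the best test correlation of separately trained features is approached either by ignoring the data or by one gradient step from arbitrary targets, with suitable kernels.

The similarity score does improve with the number $l$ of features. On smoothness classes defined by bounded orthonormal systems, its minimax rate is the usual rate for $l$ observations, however large the sample. For $n$-dimensional Gaussian views with a weak random cross-covariance, order $n^2$ separately trained features are necessary and sufficient to beat chance in retrieval by a fixed margin, whereas $n$ jointly trained features suffice.

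**Keywords:** Kernel CCA; Gradient descent; Maximal correlation; Kernel alignment; Cross-modal retrieval

## 1. Introduction

Many data sets describe the same objects in two ways, for example by an image and a caption. Kernel CCA [2,3] looks for the information common to both views. Given random variables $x,y$ and reproducing kernel Hilbert spaces (RKHSs) $\mathcal H_X,\mathcal H_Y$, it solves

$$\max_{f\in\mathcal H_X,\ g\in\mathcal H_Y}\ \frac{\mathrm{Cov}[f(x),g(y)]}{\mathrm{Var}[f(x)]^{1/2}\,\mathrm{Var}[g(y)]^{1/2}}. \tag{1.1}$$

With Gaussian kernels and distinct data points, all sample canonical correlations equal one; see [6] for a recent account. The usual remedy is to regularize the denominator, which gives a consistent estimator [4].

Cai, Tang and Wang [1] regularize at a later stage. They use a representation of the unregularized solutions by two linear systems (see also [5]), and solve these systems by penalized gradient descent. When all correlations equal one, the right-hand sides of the systems are undetermined and may be chosen before any data are seen. Each view is then trained without access to the other. The two computations share only the targets and the numbering of the observations.

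This suggests a question: *what can two separately trained views learn about each other, and can any method do better than fitting arbitrary targets?*

Procedures of this kind also occur as random indexing [7] and relative representations [8,9]. Harvey, Lipshutz and Williams [11] showed that the average agreement of linear readouts fitted to common random targets is measured by centered kernel alignment (CKA) [10]. Our formula for the correlation of one gradient step is an out-of-sample form of their observation. We know of no earlier optimality theorem over all separately trained procedures.

The closest general bound is Witsenhausen's theorem [12] that maximal correlation does not increase under independent repetition of a fixed joint law. In a learning problem that law is unknown, and repetition can help. Our contributions are the following.

- We extend Witsenhausen's theorem to every mixture of joint laws with common marginals. A second observation can increase the maximal correlation, and further observations cannot.
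- In this setting we find the exact optimal test correlation of separately trained features. Unless it is best to ignore the data, one gradient step from any target attains or approaches it, with kernels chosen for the prior.
- We bound the number of features needed to estimate the density ratio and, in a Gaussian model, to retrieve correctly. The lower bounds allow unlimited data and arbitrary nonlinear learners. Arbitrary targets match them up to constants, and match the constant in an asymptotic finite-dimensional regime.

The last results resemble the theorem of Hadar et al. [13] that $k$ communicated bits are worth order $k$ observations for estimating a correlation. Our features are real numbers of unlimited precision, so a different argument is needed. We use Haagerup's tensor Cauchy–Schwarz inequality [14] and the counting of sign patterns of low-rank matrices, as in [15].

Section 2 sets up the problem. Section 3 states the results, and Section 4 proves them. Section 5 gives examples and limitations.

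## 2. Preliminaries and decoupled kernel CCA

### 2.1. Preliminaries

Let $X=(x_1,\dots,x_m)$ and $Y=(y_1,\dots,y_m)$ be the two views of a sample. Write the reduced eigenvalue decompositions of their centered Gram matrices as $K_x=U_1D_1U_1^T$ and $K_y=V_1D_2V_1^T$. Let $U_1^TV_1=P_1D_3P_2^T$ be a singular value decomposition (SVD). The representation in [1] obtains $l$ pairs of dual vectors from

$$K_xW_x=U_1P_1(1:l),\qquad K_yW_y=V_1P_2(1:l), \tag{2.1}$$

where $(1:l)$ selects the first $l$ columns.

Call $T\in\mathbb R^{m\times l}$ a *target* if $T^TT=I$ and $T^T\mathbf 1=0$. If both Gram matrices have rank $m-1$, every target occurs on both right-hand sides of (2.1). To see this, complete $T$ to an orthonormal basis $\widetilde T$ of $\mathbf 1^\perp$, and take $P_1=U_1^T\widetilde T$, $P_2=V_1^T\widetilde T$ and $D_3=I$. **Throughout, targets are chosen independently of the data.**

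Gradient descent in the RKHS for the first system reads

$$W^{0}=0,\qquad W^{t+1}=W^t+m^{-1}(T-K_xW^t). \tag{2.2}$$

Let $\varphi$ be the feature map, with sample mean $\bar\varphi$ and sample covariance $\widehat\Sigma$. After multiplication by $m$, the fitted features are

$$f_r(x)=\langle\varphi(x)-\bar\varphi,\ q(\widehat\Sigma)\xi_r\rangle,\qquad \xi_r=\sum_iT_{ir}\varphi(x_i), \tag{2.3}$$

where $q(z)=\sum_{j<t}(1-z)^j$. Gradient descent on the penalized dual objective $m^{-2}\|K_xW-T\|^2+\lambda\|W\|^2$, started at zero with prescribed step sizes, also has the form (2.3), with another polynomial $q$. The features $g_r(y)$ are defined in the same way.

### 2.2. Decoupled learners

Fix nondegenerate probability measures $\mu,\nu$ on standard Borel spaces. Let $L_0^2$ denote the square integrable functions of mean zero. A coupling $Q$ of $\mu$ and $\nu$ defines a contraction $C_Q:L_0^2(\nu)\to L_0^2(\mu)$ by

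$$\langle u,C_Qv\rangle=\mathbb E_Q[u(x)v(y)].$$

Its operator norm is the maximal correlation $\rho_{\max}(x,y)$. If $Q$ has density $1+s$ with respect to $\mu\otimes\nu$, where $s\in L^2$, then $s$ is the integral kernel of $C_Q$. Its singular functions are the nonlinear canonical variates [16].

Given a prior $\pi$ on couplings, draw $Q\sim\pi$. Then draw the training pairs and a test pair $(x_0,y_0)$ independently from $Q$.

**Definition 1.** A *decoupled learner with $l$ features* is a pair of measurable $\mathbb R^l$-valued functions $f(x;X,\omega)$ and $g(y;Y,\omega)$. Here $\omega$ is a common random seed, independent of $Q$ and the data. The learner may know $\mu,\nu,\pi$. Its *score* is

$$\hat s(x,y)=l^{-1}\langle f(x),g(y)\rangle .$$

To define its *test correlation*, first center $f,g$ under $\mu,\nu$, and then put

$$\mathrm{Corr}(f,g)=\frac{\mathbb E\langle f(x_0),g(y_0)\rangle}{(\mathbb E|f(x_0)|^2\ \mathbb E|g(y_0)|^2)^{1/2}},$$

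whenever the denominator is finite and nonzero. The expectations include the training sample. Normalizing or whitening each view after training gives another decoupled learner, so our bounds cover those conventions too.

A *centered kernel* is a symmetric function $A\in L_0^2(\mu)\otimes L_0^2(\mu)$. We identify it with its integral operator and write $\|A\|_2$ for the Hilbert–Schmidt norm. For nonzero centered kernels $A,B$ on the two views, put

$$\mathrm{CKA}_Q(A,B)=\frac{\mathbb E_{Q\otimes Q}[A(x,x')B(y,y')]}{\|A\|_2\|B\|_2}.$$

The *one-step learner* is

$$f_r=\sum_iT_{ir}A(\cdot,x_i),\qquad g_r=\sum_iT_{ir}B(\cdot,y_i). \tag{2.4}$$

If $A,B$ are the centered reproducing kernels, this is the first iterate of (2.2), up to additive constants.

## 3. Theoretical analysis

### 3.1. The optimal correlation

Define

$$a_k=\|\mathbb E_\pi C_Q^{\otimes k}\|,\qquad a=\max(a_1,a_2),\qquad \rho=\operatorname*{ess\,sup}_{Q\sim\pi}\|C_Q\|.$$

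Thus $a_1$ is the best correlation available without training data.

**Theorem 1.** *Let $\pi$ be any prior on couplings of $\mu$ and $\nu$. Then $a_k\le\rho^{k-2}a_2$ for all $k\ge2$, and*

$$\rho_{\max}(X,Y)=a\qquad\text{for every }m\ge2 .$$

*Moreover,*

$$a_2=\sup_{A,B\succeq0}\mathbb E_\pi\,\mathrm{CKA}_Q(A,B). \tag{3.1}$$

*The supremum is attained if $C_Q$ is almost surely compact.*

**Theorem 2.** *In the same setting, the following hold.*

*(a) Every decoupled learner has $\mathrm{Corr}(f,g)\le a$, for all $m$ and $l$.*

*(b) For every target, the learner (2.4) has test correlation $\mathbb E_\pi\mathrm{CKA}_Q(A,B)$. Hence, if $a_1\le a_2$, one-step learners approach the bound in (a). They attain it whenever (3.1) is attained.*

*(c) Suppose that $a_1<a_2$ and $\rho<1$, that $(A,B)$ attains (3.1), and that $a_2$ is a simple singular value of $\mathbb E C_Q^{\otimes2}$. Then the optimal learners without a seed are exactly those of the form (2.4) with an arbitrary nonzero matrix $T$, up to centering and a positive rescaling of $g$.*

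Under the hypotheses of (c), the choice of $T$ is the only freedom left to an optimal learner. Under symmetry, the prior can be removed altogether.

**Corollary 1.** *Let $x,y$ be uniform on unit spheres in $\mathbb R^{n_1},\mathbb R^{n_2}$, where $n_1,n_2\ge2$, with any joint law $Q$. For every $m\ge2$, the maximal correlation between the two uncentered Gaussian Gram matrices equals that between their $(1,2)$ entries. Both equal the supremum of $\mathrm{CKA}_Q$ over centered positive semidefinite dot-product kernels.*

*This number bounds the test correlation under $Q$ of every rotation-equivariant decoupled learner. In particular, it bounds that of (2.3) with Gaussian kernels, for all bandwidths, penalties and stopping times.*

For large samples, further gradient steps amount to a change of kernel.

**Proposition 1.** *Suppose that both reproducing kernels are at most one on the diagonal, and let $A,B$ be their centered versions. Let $f,g$ be given by (2.3). Let $f^q,g^q$ be the one-step learner with the same target and kernels $Aq(A),Bq(B)$. Then, for an absolute constant $c$,*

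$$\big(\mathbb E\|f_r-f_r^q\|_\infty^4\big)^{1/4}\le c\,m^{-1/2}\max_{[0,1]}(|q|+|q'|),$$

*and likewise for $g_r$. If $q$ is fixed and the two new kernels are nonzero, the test correlation under $Q$ tends to $\mathrm{CKA}_Q(Aq(A),Bq(B))$ as $m\to\infty$, uniformly in $l$ and $T$.*

### 3.2. Estimation of the density ratio

Many weakly correlated features can still give an accurate score. For a coupling with density $1+s$, define the risk

$$R(s)=\mathbb E\|\hat s-s\|^2_{L^2(\mu\otimes\nu)}.$$

Let $(\phi_j)$ and $(\psi_k)$ be orthonormal sequences in $L_0^2(\mu)$ and $L_0^2(\nu)$, uniformly bounded by $\kappa$.

**Theorem 3.** *(a) Let $0<\delta\le\kappa^{-2}$. Consider the class consisting of $s=0$ and the functions $\pm\delta\,\phi_j\otimes\psi_k$ with $j\le N_1$, $k\le N_2$. For every $m$, every decoupled learner with $l$ features has*

$$\max_sR(s)\ge\Big(\frac1\delta+\sqrt{\frac l{N_1N_2}}\Big)^{-2}.$$

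*(b) Let $A,B$ be the projections onto the spans of $\phi_1,\dots,\phi_{N_1}$ and $\psi_1,\dots,\psi_{N_2}$. If $s$ lies in the tensor product of these spans and $|s|\le1$, then (2.4) satisfies*

$$R(s)\le\frac{(1+\tau)N_1N_2+1}{l},\qquad \tau=\max_i(TT^T)_{ii}\le1 .$$

*(c) For $\gamma>0$, let $\mathcal S_\gamma$ consist of the functions $s=\sum s_{jk}\phi_j\otimes\psi_k$ with*

$$|s|\le1,\qquad \sum_{j,k}(j^{2\gamma}+k^{2\gamma})s_{jk}^2\le1 .$$

*The minimax risk of decoupled learners on $\mathcal S_\gamma$ is of order $l^{-\gamma/(\gamma+1)}$, uniformly in $m>l$.*

*Suppose also that $\phi_j,\psi_j$ are the eigenfunctions of the kernels $A,B$ in Proposition 1, with eigenvalues of order $j^{-b}$, $b>1$. Then (2.2) attains this rate for every target, provided that $t\asymp l^{b/(2\gamma+2)}$ and $m\ge t^6l$.*

The cosine targets $T_{ir}=\sqrt{2/m}\cos(\pi r(i-\frac12)/m)$ have $\tau\le2l/m$. So, for fixed $\kappa$ and $1\ll N_1N_2\ll l\ll m$, the minimax risk on the class in (b) is

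$$(1+o(1))\,N_1N_2/l .$$

This and the rate in (c) are the familiar density estimation errors, with the number of features in place of the sample size. Both lower bounds use only couplings with at most one nonzero canonical correlation. On these classes, separate training gains nothing from low rank.

### 3.3. Retrieval

A poor estimate of $s$ could still rank candidates well, so retrieval needs its own lower bound. Let $y'\sim\nu$ be an independent distractor, and define the advantage

$$\mathrm{Adv}=\mathbb E\,\mathrm{sgn}\big(\hat s(x_0,y_0)-\hat s(x_0,y')\big).$$

With fair tie-breaking, the correct candidate is chosen with probability $(1+\mathrm{Adv})/2$.

Take $\mu=\nu=N(0,I_n)$, and let $M$ be an $n\times n$ matrix with independent $N(0,n^{-2})$ entries. Let $Q_M$ be the Gaussian coupling with cross-covariance $M$. On the event $\|M\|\ge1$, whose probability tends to zero, use the independent coupling instead. Write $\Phi$ for the standard normal distribution function.

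**Theorem 4.** *In this model, let $n\to\infty$ and $l/n^2\to\beta\in[0,\infty)$.*

*(a) There is an absolute constant $c$ such that all decoupled learners, with arbitrary sample sizes, satisfy $\limsup\mathrm{Adv}\le c\sqrt\beta$.*

*(b) If $\beta>0$ and $m>l$, the one-step learner with linear kernels and any target satisfies*

$$\mathrm{Adv}\to2\Phi\Big(\sqrt{\frac{\beta}{2+2\beta}}\Big)-1 .$$

*(c) If $m/n^2\to\infty$, there are $n$ jointly trained features with $\mathrm{Adv}\to2\Phi(1/\sqrt2)-1$.*

Part (a) covers cosine similarity, by normalizing the features. It also covers Euclidean distance, by using the $l+1$ features $(2f,-1)$ and $(g,|g|^2)$.

## 4. Proofs of the theoretical results

### 4.1. A tensor inequality

The first lemma is the real form of Haagerup's inequality [14, Chapter 7]. We include the proof because we also need the positive tensors that it constructs.

**Lemma 1.** *For random contractions $F,G$ between separable real Hilbert spaces,*

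$$\|\mathbb E\,F\otimes G\|^2\le\|\mathbb E\,F\otimes F\|\ \|\mathbb E\,G\otimes G\|.$$

**Proof.** Take unit tensors with Schmidt decompositions $U=\sum_i\sigma_iu_i\otimes u_i'$ and $V=\sum_j\tau_jv_j\otimes v_j'$, where $\sigma_i,\tau_j\ge0$. Then

$$\langle U,\mathbb E(F\otimes G)V\rangle=\mathbb E\sum_{i,j}\sigma_i\tau_j\langle u_i,Fv_j\rangle\langle u_i',Gv_j'\rangle .$$

Put $U_+=\sum\sigma_iu_i\otimes u_i$ and $V_+=\sum\tau_jv_j\otimes v_j$. Define $U_+',V_+'$ in the same way from the primed vectors. All four tensors are positive semidefinite and have norm one. The Cauchy–Schwarz inequality with weights $\sigma_i\tau_j$ gives

$$\langle U,\mathbb E(F\otimes G)V\rangle^2\le\langle U_+,\mathbb E(F\otimes F)V_+\rangle\,\langle U_+',\mathbb E(G\otimes G)V_+'\rangle. \tag{4.1}$$

Now take the supremum over $U,V$. ∎

**Proof of Theorem 1.** Lemma 1, applied to tensor powers of $C_Q$, gives

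$$a_{j+k}^2\le a_{2j}a_{2k}\qquad(j,k\ge1). \tag{4.2}$$

If $a_2=0$ or $a_4=0$, then (4.2) gives $a_k=0$ for all $k\ge3$.

Otherwise put $b_k=a_{2k}$. By (4.2), $b_k^2\le b_{k-1}b_{k+1}$ for $k\ge2$. Hence all $b_k$ are positive, and the ratios $b_{k+1}/b_k$ are nondecreasing. Since $b_k\le\rho^{2k}$ for every $k$, none of these ratios can exceed $\rho^2$. Therefore, for $k\ge2$,

$$a_k\le\sqrt{b_1b_{k-1}}\le\rho^{k-2}a_2 .$$

Next use the Hoeffding decomposition

$$L^2(\mu^m)=\bigoplus_{I\subseteq\{1,\dots,m\}}L_0^2(\mu)^{\otimes I},$$

and its analogue for $\nu$. These decompositions do not depend on $Q$, because the marginals are fixed. The conditional expectation operator of $Q^m$ is $\bigoplus_IC_Q^{\otimes I}$, so that of the mixture is $\bigoplus_I\mathbb E C_Q^{\otimes I}$. Removing the constants gives

$$\rho_{\max}(X,Y)=\max_{1\le k\le m}a_k=a .$$

For unit centered kernels we have $\mathbb E_\pi\mathrm{CKA}_Q(A,B)=\langle A,\mathbb E C_Q^{\otimes2}B\rangle\le a_2$. Conversely, (4.1) with $F=G=C_Q$ shows that any pair of unit tensors is matched or improved by a positive semidefinite pair. This proves (3.1).

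If $C_Q$ is almost surely compact, then $\mathbb E C_Q^{\otimes2}$ is a Bochner integral of compact operators. It is therefore compact and attains its norm. By (4.1), a positive semidefinite pair attains it too. ∎

### 4.2. Optimal learners

**Proof of Theorem 2.** Fix the seed. Regard each centered $f_r$ as a function of $(x_0,\dots,x_m)$. Its Hoeffding components are indexed by sets containing $0$, and the same holds for $g_r$. Hence

$$\mathbb E[f_rg_r]=\langle f_r,\mathcal Cg_r\rangle,\qquad \mathcal C=\bigoplus_{I\ni0}\mathbb E C_Q^{\otimes I},\qquad\|\mathcal C\|\le a. \tag{4.3}$$

Sum over $r$, average over the seed and apply Cauchy–Schwarz. This proves (a).

For (b), centering gives $\mathbb E[A(x_0,x_i)B(y_0,y_j)]=0$ for distinct $i,j\ge1$. Thus

$$\mathbb E\langle f,g\rangle=\|T\|_2^2\,\mathbb E[A(x_0,x_1)B(y_0,y_1)].$$

Similarly, $\mathbb E|f|^2=\|T\|_2^2\|A\|_2^2$ and $\mathbb E|g|^2=\|T\|_2^2\|B\|_2^2$. This proves (b), in fact for every nonzero matrix $T$.

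For (c), a normalized pair $(f,g)$ is optimal exactly when it is a top singular pair of $\mathcal C\otimes I_l$. The blocks with $|I|\ne2$ have norm at most $\max(a_1,\rho a_2)<a_2$. The block $I=\{0,i\}$ has a single top singular pair, proportional to $A(x_0,x_i)$ and $B(y_0,y_i)$. The top singular pairs of $\mathcal C\otimes I_l$ are the linear combinations of these pairs with common coefficients, as in (2.4). ∎

**Proof of Corollary 1.** Obtain a prior by applying independent Haar orthogonal transformations to the two views of $Q$. This changes neither the joint law of the Gram matrices nor the test correlation of an equivariant learner. The maximal correlation of the Gram matrices and that test correlation are therefore at most $a$.

We have $a_1=0$, since an invariant function on a sphere is constant. Also,

$$\mathbb E C^{\otimes2}=\Pi_X(C_Q\otimes C_Q)\Pi_Y,$$

where $\Pi_X,\Pi_Y$ average over simultaneous orthogonal transformations of two points. The range of $\Pi_X$ consists of all mean-zero functions of $\langle x_1,x_2\rangle$, and similarly for $\Pi_Y$. Hence

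$$a_2=\rho_{\max}\big(\langle x_1,x_2\rangle,\langle y_1,y_2\rangle\big).$$

A Gaussian kernel entry is an injective function of the inner product, so the $(1,2)$ entries already give this value. Finally, $\Pi_X$ and $\Pi_Y$ preserve positivity and do not increase norms. Thus (3.1) may be restricted to dot-product kernels. ∎

**Proof of Proposition 1.** Let $\varphi_0$ and $\Sigma$ be the population mean and covariance of $\varphi$. Since $T^T\mathbf 1=0$, we have $\xi_r=\sum_iT_{ir}(\varphi(x_i)-\varphi_0)$.

Define $J:\mathcal H_X\to L^2_0(\mu)$ by $Jh=\langle\varphi(\cdot)-\varphi_0,h\rangle$. Then $A=JJ^*$ and $\Sigma=J^*J$, so $Aq(A)=Jq(\Sigma)J^*$ and $f_r^q=Jq(\Sigma)\xi_r$.

Both covariance operators have spectrum in $[0,1]$. Comparing matrix entries between their eigenbases gives

$$\|q(\widehat\Sigma)-q(\Sigma)\|_2\le\max|q'|\ \|\widehat\Sigma-\Sigma\|_2 .$$

Consequently,

$$\|f_r-f_r^q\|_\infty\le\Big(\max|q|\,\|\bar\varphi-\varphi_0\|+2\max|q'|\,\|\widehat\Sigma-\Sigma\|_2\Big)\|\xi_r\|.$$

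Independent centered Hilbert space vectors with $\|Z_i\|\le c_i$ satisfy $\Pr(\|\sum Z_i\|>u)\le2\exp(-u^2/(2\sum c_i^2))$ [17]. Hence $\|\xi_r\|$, $\sqrt m\|\bar\varphi-\varphi_0\|$ and $\sqrt m\|\widehat\Sigma-\Sigma\|_2$ have eighth moments bounded by an absolute constant. Hölder's inequality proves the estimate. The limit follows from Theorem 2(b). ∎

### 4.3. Proof of Theorem 3

(a) Give $s=\pm\delta\phi_j\otimes\psi_k$ the uniform prior. Then $a_1=0$. The operator $\mathbb E C^{\otimes2}$ is the rank-one map

$$V\mapsto\frac{\delta^2}{N_1N_2}\Big\langle\sum_k\psi_k\otimes\psi_k,V\Big\rangle\sum_j\phi_j\otimes\phi_j ,$$

so $a=\delta^2/\sqrt{N_1N_2}$.

Let $R$ be the maximal risk, which we may assume finite. For a fixed seed, view the score as a kernel $S$ in the two variables $(x_0,X)$ and $(y_0,Y)$. Under $s=0$ these variables are independent, so

$$\mathbb E_\omega\|S\|_2^2=R(0)\le R .$$

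Almost every section of $S$ lies in the span of $f_1,\dots,f_l$, so its operator has rank at most $l$. Its trace norm is therefore at most $\sqrt l\,\|S\|_2$.

The operator $\mathcal C$ in (4.3), extended by zero, has kernel $\mathbb E_\pi[s(x_0,y_0)\prod_{i\ge1}(1+s(x_i,y_i))]$. It follows that

$$\mathbb E\langle\hat s,s\rangle=\mathbb E_\omega\langle S,\mathcal C\rangle\le a\sqrt{lR}.$$

On the other hand, Cauchy–Schwarz gives $\mathbb E\langle\hat s,s\rangle\ge\delta^2-\delta\sqrt R$. Combining the two inequalities proves (a).

(b) Let $A,B$ be any centered kernels of operator norm at most one. Put $H=TT^T$, $u_i=A(\cdot,x_i)$ and $v_i=B(\cdot,y_i)$. Then

$$\hat s=\frac1l\sum_{i,j}H_{ij}\,u_i\otimes v_j,\qquad\mathbb E\hat s=(A\otimes B)s .$$

After centering, terms with different index sets $\{i,j\}$ are orthogonal. Write $N=\|A\|_2^2\|B\|_2^2$. Since $1+s\le2$, we have $\mathbb E\|u_i\otimes v_i\|^2\le2N$. For $i\ne j$,

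$$\mathbb E\|u_i\otimes v_j\|^2=N,\qquad\mathbb E\langle u_i\otimes v_j,u_j\otimes v_i\rangle=\|(A\otimes B)s\|^2\le1 .$$

Finally, $\sum_{i,j}H_{ij}^2=l$ and $\sum_iH_{ii}^2\le\tau l$. Therefore

$$R(s)\le\|(A\otimes B)s-s\|^2+\frac{(1+\tau)\|A\|_2^2\|B\|_2^2+1}{l}. \tag{4.4}$$

For the stated projections the bias vanishes, which proves (b).

(c) Now put $N=\lceil l^{1/(2\gamma+2)}\rceil$. Apply (a) with $N_1=N_2=N$ and $\delta=\min(\kappa^{-2},N^{-\gamma}/2)$. The class in (a) then lies in $\mathcal S_\gamma$, which gives the lower bound. With projection kernels of rank $N$, (4.4) gives

$$R(s)\le N^{-2\gamma}+(2N^2+1)/l,$$

which is the matching upper bound.

For gradient descent, the kernels in Proposition 1 have eigenvalues $\alpha_j=1-(1-\lambda_j)^t$, where $\lambda_j\asymp j^{-b}$ and $t\asymp N^b$. Hence

$$\sum_j\alpha_j^2\le\sum_j\min(1,t\lambda_j)^2=O(N),\qquad 1-\alpha_j\le e^{-t\lambda_j}=O\big((j/N)^\gamma\big).$$

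The same bounds hold in the second view. By (4.4), the learner $(f^q,g^q)$ has risk $O(N^{-2\gamma}+N^2/l)$.

On $[0,1]$ we have $|q|\le t$ and $|q'|\le t^2$. All features therefore have fourth-moment norm $O(t)$. By Proposition 1 and Hölder's inequality, the scores of $(f,g)$ and $(f^q,g^q)$ differ by $O(t^6/m)=O(1/l)$ in mean square. ∎

### 4.4. Proof of Theorem 4

We use four standard facts. The letter $c$ denotes positive absolute constants.

1. **Warren's bound** [18]. If $N\ge d$, then $N$ real polynomials of degree at most two in $d$ variables have at most $(16eN/d)^d$ sign patterns.
2. **Dudley's bound** [19, Sections 8.1 and 8.3]. Let $\mathcal F$ be a family of subsets of a finite set, with VC dimension at most $V$, where $V\ge1$. For independent standard Gaussians $\zeta_e$ and real weights $w_e$,
$$\mathbb E\sup_{S\in\mathcal F}\sum_{e\in S}w_e\zeta_e\le c\sqrt V\,|w|.$$
3. **The Maurey–Pisier inequality** [20, Theorem 2.2]. If $z,z'$ are independent copies of a centered Gaussian vector, $F$ is smooth and Lipschitz, and $\Psi$ is convex, then
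$$\mathbb E\Psi(F(z)-\mathbb EF(z))\le\mathbb E\Psi\big(\tfrac\pi2F'(z)z'\big).$$
4. **Gaussian matrices** [19, Section 7.3]. The norm of an $N\times N$ standard Gaussian matrix exceeds $2\sqrt N+u$ with probability at most $2e^{-cu^2}$.

**Proof of (a).** We train many copies of each view on one coupled data set. Decoupling forces all their pairwise scores into a single matrix of rank at most $l$. Such a matrix cannot fit many independent cross-covariances.

*Step 1: truncation.* Let $r_M$ be the density of $Q_M$ with respect to $\mu\otimes\nu$. Let $x,y,y'$ be independent standard Gaussian vectors, independent of everything else, and put $\Delta=\langle f(x),g(y)-g(y')\rangle$. Interchanging $y$ and $y'$ shows that

$$\mathrm{Adv}=\mathbb E\big[1_{\Delta>0}\,(r_M(x,y)-r_M(x,y'))\big].$$

The singular values of $M$ satisfy $\max_j\sigma_j\to0$ and $\sum_j\sigma_j^2\to1$ in probability. On $\|M\|<1$, let $\xi_j,\eta_j$ be the coordinates of $x,y$ in the singular bases. Then

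$$\log r_M=\sum_j\Big[-\tfrac12\log(1-\sigma_j^2)+\frac{2\sigma_j\xi_j\eta_j-\sigma_j^2(\xi_j^2+\eta_j^2)}{2(1-\sigma_j^2)}\Big]=x^TMy-\tfrac12+o_P(1).$$

The last equality follows by computing the conditional mean and variance of the remainder. Also, $x^TMy$ converges in law to $Z\sim N(0,1)$.

Fix $L>0$. Put $\theta(r)=r/(1+r/L)$ and $h(z)=\theta(e^{z-1/2})$, so that $0\le h'\le h\le L$. Since $\theta(r)\le r$ and $\mathbb Er_M=1$, bounded convergence gives

$$\limsup\mathbb E|r_M-h(x^TMy)|\le\varepsilon_L:=1-\mathbb Eh(Z).$$

Here $\varepsilon_L\to0$ as $L\to\infty$.

The average $\bar h(x,y)=\mathbb E_Mh(x^TMy)$ depends only on $|x||y|/n$. It converges to $\mathbb Eh(Z)$ in $L^1$. Therefore

$$\mathrm{Adv}\le|J|+|J'|+2\varepsilon_L+o(1), \tag{4.5}$$

where

$$J=\mathbb E\big[1_{\Delta>0}\,(h(x^TMy)-\bar h(x,y))\big],$$

and $J'$ has $y'$ in place of $y$ in the second factor.

*Step 2: coupling the copies.* Let $p=\lfloor n/9\rfloor$. Take independent copies $M_{uv}$ of $M$, for $1\le u,v\le p$, and form the block matrix $\mathbf M=(M_{uv})$. By Fact 4, $\|\mathbf M\|<1$ with probability tending to one. On this event, draw $m$ independent centered Gaussian vectors with covariance

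$$\begin{pmatrix}I&\mathbf M\\ \mathbf M^T&I\end{pmatrix}.$$

Off this event, use identity covariance. Splitting the coordinates into blocks gives training sets $X^1,\dots,X^p$ and $Y^1,\dots,Y^p$. For every $u,v$, the law of $(M_{uv},X^u,Y^v)$ is within $o(1)$ in total variation of that of $(M,X,Y)$. This error does not depend on $m$.

Train $f^u$ on $X^u$ and $g^v$ on $Y^v$, using one common seed. Draw independent standard Gaussian test vectors $\tilde x_i,\tilde y_j,\tilde y_j'$, for $1\le i,j\le n$. The matrix with entries

$$\big\langle f^u(\tilde x_i),\ g^v(\tilde y_j)-g^v(\tilde y_j')\big\rangle$$

has size $pn\times pn$ and rank at most $l$.

Let $\mathcal F$ be the family of the sets of positive entries of all matrices of this size and rank at most $l$. The entries are quadratic polynomials in $d=2lpn$ variables. By Fact 1, a shattered set of size $V\ge d$ satisfies $2^V\le(16eV/d)^d$, which forces $V\le9d$. Thus $\mathcal F$ has VC dimension at most $18lpn$.

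For $e=(u,i,v,j)$, put $z_e=\tilde x_i^TM_{uv}\tilde y_j$. Averaging over all entries gives, for either choice of sign,

$$\pm J\le\frac1{(pn)^2}\,\mathbb E\sup_{S\in\mathcal F}\ \pm\sum_{e\in S}\big(h(z_e)-\mathbb E_{\mathbf M}h(z_e)\big)+o(1). \tag{4.6}$$

The right-hand side no longer involves the learner or the training sample.

*Step 3: bounding the supremum.* Condition on the test vectors. Then $z$ is centered Gaussian with covariance at most $\sigma^2I$, where

$$\sigma=n^{-1}\|(\tilde x_1,\dots,\tilde x_n)\|\ \|(\tilde y_1,\dots,\tilde y_n)\|.$$

By Fact 3, the conditional expectation of the supremum in (4.6) is at most

$$\frac\pi2\,\mathbb E\sup_{S\in\mathcal F}\sum_{e\in S}h'(z_e)z_e' .$$

Add an independent centered Gaussian vector to $z'$ so that its covariance becomes $\sigma^2I$. By Jensen's inequality this cannot decrease the expression. Fact 2 then bounds it by

$$c\,\sigma\sqrt{lpn}\ \mathbb E_{\mathbf M}\Big(\sum_eh'(z_e)^2\Big)^{1/2}.$$

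Fact 4 gives $\mathbb E\sigma^2\le c$. Moreover,

$$\limsup\mathbb Eh'(z_e)^2\le\mathbb Eh(Z)^2\le\mathbb E\exp(2Z-1)<3 .$$

Averaging over the test vectors and applying Cauchy–Schwarz, we obtain

$$\limsup|J|\le c\limsup\sqrt{l/(pn)}=3c\sqrt\beta .$$

The same argument applies to $J'$. The constant does not depend on $L$, so letting $L\to\infty$ in (4.5) proves (a).

**Proof of (b) and (c).** Given $M$, orthonormal linear combinations of the Gaussian training pairs are again independent pairs with law $Q_M$. With linear kernels the score is therefore $x^T\widehat My$, where $\widehat M$ is the empirical cross-moment matrix of $l$ independent pairs.

Put $w=\widehat M^Tx_0$ and condition on $M,x_0$, with $\|M\|<1$. Regress the second member of each of these pairs on the component of the first member along $x_0$. This gives

$$w\overset{d}{=}\chi\,M^Tx_0+|x_0|\sqrt{\chi/l}\ \eta .$$

Here $l\chi$ is chi-squared with $l$ degrees of freedom, and $\eta$ is an independent centered Gaussian vector with covariance $I-M^Tx_0x_0^TM/|x_0|^2$.

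In probability, each of $\chi$, $|M^Tx_0|$, $|x_0|^2/n$ and $|\eta|^2/n$ tends to one. Also $\langle\eta,M^Tx_0\rangle=O_P(1)$. Hence

$$\langle w,M^Tx_0\rangle\to1,\qquad|w|^2\to1+1/\beta .$$

Given $M,x_0,w$, the score difference $\langle w,y_0-y'\rangle$ is Gaussian with mean $\langle w,M^Tx_0\rangle$ and variance $w^T(2I-M^TM)w$. The variance tends to $2+2/\beta$, which proves (b).

For (c), form $\widehat M$ from all $m$ pairs, and use the jointly trained features $f(x)=\widehat M^Tx$ and $g(y)=y$. The same calculation applies with $1/\beta=0$. ∎

## 5. Examples and concluding remarks

**Example 1 (one shared bit).** Let $x,y$ be uniform on the unit sphere in $\mathbb R^n$, with joint density $1+\mathrm{sgn}(x^{(1)})\,\mathrm{sgn}(y^{(1)})$. The signs of their first coordinates agree, so the population canonical correlation is one. Witsenhausen's theorem therefore gives no restriction.

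The rotation average of $\mathrm{sgn}(x^{(1)})\,\mathrm{sgn}(x'^{(1)})$ is

$$A(x,x')=\tfrac2\pi\arcsin\langle x,x'\rangle .$$

By the proof of Corollary 1, the best rotation-equivariant decoupled learner has test correlation exactly $\|A\|_2^2$. This is at most $\mathbb E\langle x,x'\rangle^2=1/n$, whatever the sample size. One step with the arcsine kernel attains it.

**Example 2 (categorical views).** Let $x,y$ be uniform on sets of sizes $N_1,N_2\ge2$, with joint density $1+s$. Each view partitions the sample into groups of equal values. Repeat the proof of Corollary 1 with permutations in place of rotations. The invariant centered kernels are the multiples of the identity on $L_0^2$. For every $m\ge2$, the maximal correlation of the two partitions is therefore

$$\frac{\|s\|^2}{\sqrt{(N_1-1)(N_2-1)}},$$

the square of Tschuprow's coefficient of association.

Two restrictions matter. First, Theorem 1 needs common marginals. Otherwise each view may identify $Q$ on its own, and the maximal correlation can tend to one. Second, our results do not cover targets computed from both views, which may include the tie-breaking of a numerical SVD routine. They show that, for fixed marginals, some such exchange between the views is necessary to exceed the correlation $a$. We have not determined whether the advantage in Theorem 4(b) is exactly optimal.
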